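# Offline Reinforcement Learning Under Value Misspecification and Density-Ratio Realizability: The Limits of Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much approximation error an action gap can absorb in offline reinforcement learning (RL). Suppose that the horizon is $H$, the weight class contains the optimal density ratio, $Q^*$ has gap $\Delta$, and the value class approximates $Q^*$ within $\zeta$ in sup norm. Chen and Jiang (2022) bound the suboptimality that survives unlimited data by roughly $2H/\kappa$, where $\kappa=\Delta/(H\zeta)$.

We determine this error floor and find three phases. For $\kappa<2$, every learner loses all but a constant of the return. For $\kappa>4$, the floor is zero. For $2<\kappa<4$, it equals $\exp(-HJ(\kappa)+O(\log H))$ for an explicit rate function $J$. If the density ratio is matched only against Bellman-error discriminators, as Chen and Jiang also allow, the last two phases disappear. Their bound is then asymptotically optimal, including its leading constant.

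## 1 Introduction and Related Works

Offline RL aims to find a good policy from logged transitions alone. Classical guarantees need data that cover all policies and a function class closed under Bellman updates. The second requirement cannot simply be replaced by value realizability (Foster et al., 2022).

Chen and Jiang (2022) avoid both requirements. They assume that $Q^*$ and the optimal density ratio $w^*$ are realizable, and that $Q^*$ has a gap. They also treat the case where $Q^*$ is only approximated. The corollary in their Appendix B.4 bounds the suboptimality by a vanishing statistical term plus

$$
\frac{(2H^2+H)\zeta+H^2\varepsilon_{\mathcal W}}{\Delta-2\zeta}. \tag{1}
$$

Here $\varepsilon_{\mathcal W}$ measures the error of the weight class against Bellman-error discriminators. It vanishes when $w^*$ is realizable, and in other cases too.

A function within $\zeta<\Delta/2$ of $Q^*$ has an exactly optimal greedy policy. Any loss that persists must therefore come from being unable to tell which function this is. We quantify that loss. For fixed $\kappa=\Delta/(H\zeta)$ and large $H$, the results are as follows.

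| | $\kappa<2$ | $2<\kappa<4$ | $\kappa>4$ |
|---|---|---|---|
| Bound (1) with $\varepsilon_{\mathcal W}=0$ | vacuous | $\sim 2H/\kappa$ | $\sim 2H/\kappa$ |
| Minimax floor if $w^*$ is realizable | $H-O(1)$ | $e^{-HJ(\kappa)+O(\log H)}$ | $0$ |
| Minimax floor if only $\varepsilon_{\mathcal W}=0$ | $H-O(1)$ | $\sim 2H/\kappa$ | $\sim 2H/\kappa$ |

The middle phase has a specific cause. A rare population of trajectories can hide extra approximation error by repeatedly merging into larger populations. Each merge uses up some of its rarity, and $J$ is the optimal exchange rate.

**Related Works.** The closest later work we know is Liu et al. (2026). They adapt to an unknown gap without online access, and prove gap-dependent sample lower bounds under exact realizability and Bellman completeness. Our lower bounds persist at every sample size.

That a gap can absorb small misspecification is known for online learning in deterministic systems (Du et al., 2020) and linear bandits (Zhang et al., 2023), with thresholds determined up to constant or logarithmic factors. Without gaps, misspecification lower bounds are known for off-policy value estimation (Amortila et al., 2023), linear offline RL (Golowich and Moitra, 2024), and online $Q$-learning (Du et al., 2024). We know of no earlier lower bound for (1), and no earlier account of the intermediate phase.

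Our constructions borrow the hidden partitions of Foster et al. (2022) and Jia et al. (2024). They also use an uncovered trap, as do Zhan et al. (2022) and Liu et al. (2026). The algorithm uses tests between convex sets of distributions (Le Cam, 1973; Birgé, 1983). Its analysis controls the variation of a posterior martingale by convex potentials, an idea from repeated games (Mertens and Zamir, 1977; Neyman, 2013).

**Paper Organization.** Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the matching bounds, Section 5 treats discriminator-based weights, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes (MDPs).** An MDP has finite state layers $\mathcal X_0,\dots,\mathcal X_{H-1}$, a fixed initial state $x_0$, and a terminal state $\bot$ of value zero. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. Rewards lie in $[0,1]$ and may be random. Policies are Markov and may be randomized.

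We write $v^\pi$ for the expected return of $\pi$. The optimal value functions, policy, return and occupancy are $Q^*,V^*,\pi^*,v^*,d^*$. For a function $f(x,a)$, let $V_f(x)=\max_a f(x,a)$ and let $\pi_f$ be its greedy policy. Set

$$
\mathrm{gap}(f)=\min_x\min_{a\ne\pi_f(x)}\big[V_f(x)-f(x,a)\big].
$$

**Offline RL.** In each layer $h$ the learner observes $n$ tuples $z=(x,a,r,y)$. The pair $(x,a)$ is drawn from $d^D_h$, and the reward $r$ and next state $y$ come from the MDP. All $nH$ tuples are independent.

Let $\mu^*=(\mu_h^*)_h$ be their laws and $\hat\mu$ the empirical laws. For a function $g$ of tuples, write $\langle\mu,g\rangle=\sum_h\sum_z\mu_h(z)g(z)$. The optimal density ratio is $w^*=d^*/d^D$, with $0/0=0$.

**Function Approximation.** The learner knows finite classes $\mathcal F,\mathcal W$ and numbers $\Delta,\zeta,C>0$ that satisfy the following.

**Assumption 1 (Gap).** $\mathrm{gap}(Q^*)\ge\Delta$.

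**Assumption 2 (Approximate realizability of $\mathcal F$).** Some $f^*\in\mathcal F$ has $\|f^*-Q^*\|_\infty\le\zeta$.

**Assumption 3 (Realizability of $\mathcal W$).** $w^*\in\mathcal W$.

**Assumption 4 (Boundedness).** Every $f\in\mathcal F$ takes values in $[0,H-h]$ on layer $h$, and every $w\in\mathcal W$ has $\|w\|_\infty\le C$.

Assumption 1 at the last layer forces $\Delta\le1$.

**Error Floor.** Define

$$
\mathrm{Floor}(H,\Delta,\zeta)=\sup_{C,N}\ \lim_{n\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E[v^*-v^{\hat\pi}].
$$

The inner supremum is over instances satisfying Assumptions 1–4 with $|\mathcal F||\mathcal W|\le N$. As usual in function approximation, the number of states is unrestricted.

**Rate Function.** Let $\mathrm{kl}$ denote the Bernoulli relative entropy. For $\kappa<4$, define

$$
J(\kappa)=\inf\big\{s\,\mathrm{kl}(q\|p):\ s\in[0,1],\ 0<p\le q<1,\ 2(1-s)+4s(q-p)\ge\kappa\big\}. \tag{2}
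$$

This function is finite and convex, vanishes for $\kappa\le2$, and satisfies $J(\kappa)\ge\kappa-2$ (Lemma 2).

Numerically, $J(\kappa)\approx1.32(\kappa-2)$ up to $\kappa\approx3.18$. Beyond that point the optimum has $s=1$, and $J$ is the sharp Pinsker function of Vajda (1970) at total variation $\kappa/4$. The proofs do not use these numerical facts.

## 3 Algorithm

The algorithm associates a convex set of data laws with each pair $(f,w)$ and then tests these sets against one another. We first replace each observed reward $r$ by a Bernoulli$(r)$ draw. This preserves all values and makes the tuple space finite.

**Prescreening.** Assume $\Delta>2\zeta$. A *candidate* is a pair $c=(f,w)\in\mathcal F\times\mathcal W$ such that $\mathrm{gap}(f)\ge\Delta-2\zeta$, $w\ge0$, and $w(x,a)=0$ whenever $a\ne\pi_f(x)$.

**Definition 1 (Consistent laws).** For a candidate $c=(f,w)$, let $\mathcal P(c)$ be the set of tuple laws $\mu=(\mu_h)_h$ with the following property. Put $\nu=w\mu$. There are functions $A(x,a)$ and $B(z)$ with values in $[-\zeta,\zeta]$, and with $B=0$ on the last layer, such that:

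1. *(Flow)* The $x$-marginal of $\nu_0$ is the unit mass at $x_0$. For $h<H-1$, the $y$-marginal of $\nu_h$ equals the $x$-marginal of $\nu_{h+1}$.
2. *(Bellman equation)* For every $(x,a)$, $\sum_{r,y}\mu(z)\xi(z)=0$, where $\xi(z)=f(x,a)-A(x,a)-r-V_f(y)+B(z)$.
3. *(Balance)* For every $y\ne\bot$, $\sum_{z\text{ ending at }y}\nu(z)\,[A(y,\pi_f(y))-B(z)]=0$.

The functions $A$ and $B$ represent approximation errors at departure and at arrival. In a single MDP, $B$ depends only on $y$. Allowing it to depend on the whole tuple, subject to balance, makes $\mathcal P(c)$ a polytope (Lemma 3).

**Algorithm 1 (Pairwise tests of consistent laws).** The input includes a slack $\gamma>0$.

1. Discard the candidates with $\mathcal P(c)=\emptyset$.
2. For each ordered pair $c=(f,w)$, $c'=(f',w')$, choose a function $g_{c,c'}$ from tuples to $[-1,1]$ that minimizes
$$
\max_{\mu\in\mathcal P(c),\,\mu'\in\mathcal P(c')}\Big[\big\langle\mu,\ w\,\mathbf 1\{\pi_f(x)\ne\pi_{f'}(x)\}\big\rangle-\frac{6CH}{\gamma}\langle\mu-\mu',g\rangle\Big]. \tag{3}
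$$
3. Select $\hat c=(\hat f,\hat w)$ minimizing
$$
\mathrm{score}(c')=\max_c\Big[\langle\hat\mu,g_{c,c'}\rangle-\max_{\mu'\in\mathcal P(c')}\langle\mu',g_{c,c'}\rangle\Big],
$$
and return $\hat\pi=\pi_{\hat f}$.

## 4 Main Guarantees

Throughout, $\kappa=\Delta/(H\zeta)$.

### 4.1 A Lower Bound for All Algorithms

**Theorem 1 (Lower bound).** Let $H\ge4$ and $\Delta\le1/2$. Fix any sample size $n$ and any learner.

(a) Suppose $\kappa\le2-4/H$, and let $K\ge2$ be an integer. Some instance satisfying Assumptions 1–4, with $|\mathcal A|=C=K$, $|\mathcal F|\le K^2$ and $|\mathcal W|\le K$, has
$$
\mathbb E[v^*-v^{\hat\pi}]\ge(1-1/K)^3(H-4).
$$

(b) Suppose $1\le\kappa<4-22/H$. Some such instance with $K=2$ has
$$
\mathbb E[v^*-v^{\hat\pi}]\ge\frac1{100H}\,e^{-HJ(\kappa+22/H)}.
$$

The classes can be enlarged to the layerwise products used by Chen and Jiang. This multiplies their log-cardinalities by at most $H$ and leaves the proof unchanged.

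**Proof sketch of Theorem 1.** At a fork, one action is safe and the others lead to a trap. Each state has a hidden bit that changes its value by at most $2\zeta$. The bits create a gap at the fork without changing what the data look like.

Along an unsafe corridor, arrivals carry the bad bit while logged departures carry the good one. This hides $2\zeta$ per step. The safe corridor cannot be biased in this way, since $w^*$ would then depend on the bit.

To hide more, we let the trajectories from the fork merge into a much larger population. Its bits have frequency $p$, while theirs have frequency $q$. Both actions can now be biased, in opposite directions. Each merging step hides $4\zeta(q-p)$ and requires the fork to be rarer by a factor $e^{-\mathrm{kl}(q\|p)}$. Merging for a fraction $s$ of the horizon gives (2). See Appendix A.

### 4.2 A Matching Upper Bound

**Theorem 2 (Upper bound).** Suppose Assumptions 1–4 hold and $\Delta>2\zeta$. For $\gamma>0$, define

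$$
\beta=\begin{cases}0,&\gamma\le\Delta-4H\zeta,\\[2pt]
12H\exp\!\Big(-HJ\big(\tfrac{\Delta-\gamma-12\zeta}{H\zeta}\big)\Big),&\text{otherwise.}\end{cases}
$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$
v^*-v^{\hat\pi}\le H\beta+\frac{24CH^2}{\gamma}\sqrt{\frac{H\log(2|\mathcal F||\mathcal W|/\delta)}{n}}.
$$

**Proof sketch of Theorem 2.** Take two candidates that are consistent with the same law. Each disagreement between their policies costs about $\Delta$, and approximation errors must pay for it. By balance, a state can contribute only to the extent that the two flows arrive there from different places.

We then track the posterior probability that a tuple belongs to the first flow. Disagreements create information about this, and merges destroy it. Apart from a bounded potential term, a contribution above $2\zeta$ per step must destroy information at the rate in (2). Disagreements of total mass $\ell$ supply only about $\log(H/\ell)$ nats per unit mass, so $\ell$ is exponentially small. See Appendix B.

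### 4.3 The Three Phases

**Corollary 1 (The error floor).** Let $H\ge4$ and $\Delta\le1/2$.

1. If $\kappa\le2-4/H$, then $H-4\le\mathrm{Floor}\le H$.
2. If $1\le\kappa<4-22/H$, then
$$
\frac{1}{100H}e^{-HJ(\kappa+22/H)}\le\mathrm{Floor}\le12H^2e^{-HJ(\kappa-12/H)}.
$$
3. If $\kappa>4$, then $\mathrm{Floor}=0$.

In particular, $\log\mathrm{Floor}=-HJ(\kappa)+O(\log H)$ for each fixed $\kappa\in(2,4)$.

*Proof.* Theorem 1 gives the lower bounds, with $K\to\infty$ in part (a). For the upper bounds, take $\delta=1/n$ in Theorem 2, let $n\to\infty$, and then let $\gamma\downarrow0$. A finite convex function is locally Lipschitz, which justifies the last limit and the final claim. ∎

The first transition is abrupt. Since $J(\kappa)\ge\kappa-2$, the floor falls from $H-4$ to $O(1/H)$ while $\kappa$ increases by only $O(\log H/H)$.

## 5 The Cost of Discriminator-Based Weights

Chen and Jiang relax Assumption 3 using

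$$
\varepsilon_{\mathcal W}=\min_{w\in\mathcal W}\max_{f\in\mathcal F,\,h}\Big|\mathbb E_{d^D_h}[w_h(f_h-\mathcal T_hf_{h+1})]-\mathbb E_{d^*_h}[f_h-\mathcal T_hf_{h+1}]\Big|,
$$

where $\mathcal T_h$ is the Bellman optimality operator. Their bound (1) holds for nonnegative weights of mean one, and it does not distinguish $\varepsilon_{\mathcal W}=0$ from $w^*\in\mathcal W$. The two conditions lead to very different floors.

**Theorem 3 (Tightness of (1)).** Let $H\ge4$, $\Delta\le1/2$, $\zeta>0$ and $K\ge2$. For every $n$ and every learner, some instance satisfying Assumptions 1, 2 and 4 has $\varepsilon_{\mathcal W}=0$ and

$$
\mathbb E[v^*-v^{\hat\pi}]\ge(1-1/K)^2(H-3)\min\Big\{1,\frac{2(H-3)\zeta}{\Delta}\Big\}.
$$

The instance has $|\mathcal A|=C=K$, layerwise product classes, and nonnegative weights of mean one.

For $\kappa\ge2$, the ratio of this lower bound to (1) tends to one as $H,K\to\infty$. The proof is in Appendix C.

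## 6 Discussion and Conclusion

Bound (1) cannot be improved asymptotically under the conditions for which it was stated. With a true density ratio, it is sharp at $\kappa=2$, exponentially loose for $2<\kappa<4$, and can be replaced by zero for $\kappa>4$.

The results have three limitations:

1. Algorithm 1 is information-theoretic. It enumerates pairs of candidates, solves programs whose size grows with the state space, and uses $\Delta$ and $\zeta$.
2. The hard instances rely on independent tuples. Complete trajectories would reveal the hidden bits' effect, so the thresholds may differ for trajectory data.
3. We do not determine the polynomial prefactor in the middle phase, or the behavior inside the shrinking windows around $\kappa=2$ and $\kappa=4$.

## Appendix A: Proof of the Lower Bound

### A.1 Construction

Let $\zeta\le1/8$ and $\mathcal A=\{1,\dots,K\}$. Choose integers $t\ge1$ and $k\ge0$ with $t+k=H-2$. Let $\mathsf B=\mathrm{Bernoulli}(p)^{\otimes k}$ with $0<p<1$, and let $\mathcal R\subseteq\{0,1\}^k$ be nonempty. Define

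$$
\omega=\mathbb E_{u\sim\mathsf B}\Big[\sum_l u_l\,\Big|\,u\in\mathcal R\Big]-kp.
$$

Set $\rho=\mathsf B(\mathcal R)/(2KH)$. If $k=0$, we also allow $\rho=1$.

An instance is indexed by a safe action $i^\star\in\mathcal A$ and a key $a^\star\in\mathcal A$. We first describe a latent MDP. Some of its states consist of a *visible part* and a *hidden bit* $b$.

**Transitions.** Actions affect transitions only at the fork. All states in the last layer lead to $\bot$.

- From $x_0$, go to the fork with probability $\rho$. Otherwise enter a waiting chain that occupies layers $1,\dots,t+1$.
- Action $i$ at the fork enters corridor $i$, which occupies layers $2,\dots,t+1$. Its states have visible part $(i,h)$ and a hidden bit. At every arrival, the bit is uniform if $i=i^\star$ and equals $1$ otherwise.
- At the end of corridor $i$, enter zone $i$ with a string $u\sim\mathsf B(\cdot\mid\mathcal R)$. At the end of the waiting chain, enter a uniformly random zone with $u\sim\mathsf B$.
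- In layer $t+1+l$, for $1\le l\le k$, the zone state is $(i,u_l,\dots,u_k)$. Its hidden bit is $u_l$ and the rest is visible. The transition deletes $u_l$.

Let $d^{i^\star}$ be the occupancy of the policy that plays $i^\star$ at the fork and action $1$ elsewhere. At a zone state, let $\bar b$ be the mean of $b$ given the visible part, under $d^{i^\star}$.

**Rewards.** Rewards are Bernoulli, drawn independently of the transition. Let $r_0=1-2\zeta$. Every action at the fork has mean reward $r_0$. Elsewhere, actions other than $1$ have reward zero, and action $1$ has the following mean.

| State | Mean reward |
|---|---|
| Corridor $i\ne i^\star$ with $b=1$ | $r_0-2\zeta$ |
| Zone $i^\star$ | $r_0+2\zeta(b-\bar b)$ |
| Zone $i\ne i^\star$ | $r_0-2\zeta(b-\bar b)$ |
| All other states | $r_0$ |

These means lie in $[1-4\zeta,1]$.

**Trap.** For each $i\ne i^\star$, redirect the layer-2 state of corridor $i$ with $b=1$ to a chain $\mathrm{trap}_3,\dots,\mathrm{trap}_{H-1}$. In this chain, action $a^\star$ has mean reward $r_{\rm tr}$ and all other actions have reward zero. Choose $r_{\rm tr}\in[1-4\zeta,1]$ so that the redirection preserves the optimal continuation value. By symmetry, one value works for every $i\ne i^\star$.

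**Data.** Let $\bar d^{\,i}$ be the visible marginal of $d^i$, computed in the instance whose safe action is $i$. Draw the visible state-action pair from $\bar d=K^{-1}\sum_i\bar d^{\,i}$. In corridors $i\ne i^\star$, set $b=0$. Elsewhere, draw $b$ from its conditional law under $d^{i^\star}$.

**Hiding the bit.** Split every state that has a hidden bit into $S$ identical copies. Transitions and data choose the copy index $j$ uniformly. The learner sees the visible part and a label $\iota(b,j)$, where $\iota:\{0,1\}\times\{1,\dots,S\}\to\{1,\dots,2S\}$ is a bijection. Every triple $(i^\star,a^\star,\iota)$ thus defines an ordinary MDP on the same state space.

### A.2 A Helper Lemma

**Lemma 1 (Validity and hardness).** Suppose $\Delta\le1/2$ and

$$
\Delta\le\zeta\,(2t+4\omega-2k/H). \tag{4}
$$

Then all these instances satisfy Assumptions 1–4 with $C=K$ and common classes of sizes $|\mathcal F|\le K^2$ and $|\mathcal W|\le K$. On one of them, any given learner has expected suboptimality at least

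$$
\Big(1-\frac{2n^2H^2}{S}\Big)\rho\,(1-1/K)^2(1-4\zeta)(H-3). \tag{5}
$$

*Proof.* **Gap.** Away from the fork, the gap is at least $1-4\zeta\ge\Delta$.

Under $d^{i^\star}$, the unsafe zones receive mass only from the waiting chain, so $\bar b=p$ there. In the safe zone, the waiting chain gives each string $u$ mass at least $\mathsf B(u)/(2K)$. The corridor adds at most $\mathsf B(u)/(2KH)$. This ratio bound survives the deletion of bits, so $\bar b\le p(1+1/H)\le p+1/H$. Hence

$$
\begin{aligned}
Q^*(\mathrm{fork},i^\star)&\ge(H-1)r_0+2\zeta\omega-2\zeta k/H,\\
Q^*(\mathrm{fork},i)&=(H-1)r_0-2\zeta t-2\zeta\omega\qquad(i\ne i^\star).
\end{aligned}
$$

By (4), Assumption 1 holds and $d^*=d^{i^\star}$.

**Values.** Two states with the same visible part have equal continuation values. Their mean rewards differ by at most $2\zeta$. The average of $Q^*$ over the two values of $b$ is therefore within $\zeta$ of $Q^*$ and has the required range. It depends only on the visible part, the action and $(i^\star,a^\star)$. Let $\mathcal F$ consist of these $K^2$ functions.

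**Weights.** Wherever $\bar d^{\,i^\star}>0$, the hidden bit has the same conditional law under $d^*$ and $d^D$, and both of its values have positive probability. Elsewhere $w^*=0$. Thus $w^*=\bar d^{\,i^\star}/\bar d\le K$, whatever $a^\star$ and $\iota$ are. Let $\mathcal W$ consist of these $K$ functions.

**Indistinguishability.** Condition on a visible pair in the data. The reward is Bernoulli$(r_0)$, because logged unsafe corridor states have $b=0$ and because $b-\bar b$ is centered in the zones. The next visible part is independent of the reward, and its law does not depend on the instance. No logged tuple enters the trap. The visible data therefore have the same law in all instances.

Draw $i^\star,a^\star,\iota$ independently and uniformly. Draw all $2nH$ copy indices in advance. They are distinct with probability at least $1-2n^2H^2/S$, and this event is independent of the instance and the latent data. On this event, the labels form a uniformly random sequence of distinct elements, whatever the hidden bits are. Conditionally on it, $\hat\pi$ is therefore independent of $(i^\star,a^\star)$.

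**Loss.** We have $v^*-v^\pi=\sum_h\mathbb E_\pi[V^*(x_h)-Q^*(x_h,a_h)]$. Keeping only the trap terms gives

$$
v^*-v^{\hat\pi}\ge\rho\,\big(1-\hat\pi(i^\star\mid\mathrm{fork})\big)\,r_{\rm tr}\sum_{h=3}^{H-1}\big(1-\hat\pi(a^\star\mid\mathrm{trap}_h)\big).
$$

Averaging over the random instance gives (5). ∎

### A.3 Proof of Theorem 1

**(a)** Replace $\zeta$ by $\Delta/(2H-4)$, which is at most $\min\{\zeta,1/8\}$. Take $k=0$, $t=H-2$, $\rho=1$ and $S=2Kn^2H^2$. Then (4) holds with equality, and $(1-4\zeta)(H-3)\ge H-4$. Lemma 1 gives the claim.

**(b)** The hypotheses imply $H\ge8$ and $\zeta\le1/16$. Take $(s,p,q)$ feasible in (2) at $\kappa+22/H$. Set $K=2$ and

$$
k=\min\{\lfloor sH\rfloor,H-3\},\qquad \mathcal R=\Big\{u:\sum_lu_l\ge\lfloor kq\rfloor\Big\}.
$$

Then $sH-3\le k\le sH$, $t\ge(1-s)H-2$, and $\omega\ge k(q-p)-1$. Consequently,

$$
2t+4\omega-2k/H\ge H\big[2(1-s)+4s(q-p)\big]-22\ge H\kappa,
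$$

which is (4).

We claim that $\mathsf B(\mathcal R)\ge e^{-k\,\mathrm{kl}(q\|p)}/(k+1)$. This is trivial if $k=0$. If $\lfloor kq\rfloor\ge kp$, apply the standard bound

$$
\Pr[\mathrm{Bin}(k,p)=j]\ge \frac{e^{-k\,\mathrm{kl}(j/k\|p)}}{k+1}
$$

at $j=\lfloor kq\rfloor$, and use $p\le j/k\le q$. Otherwise the mode $\lfloor(k+1)p\rfloor$ is at least $\lfloor kq\rfloor$, and it has probability at least $1/(k+1)$.

It follows that $\rho\ge e^{-Hs\,\mathrm{kl}(q\|p)}/(4H^2)$. So (5) is at least

$$
\Big(1-\frac{2n^2H^2}{S}\Big)\frac{e^{-Hs\,\mathrm{kl}(q\|p)}}{64H}.
$$

Take $S$ large and $(s,p,q)$ sufficiently close to optimal. ∎

## Appendix B: Proof of the Upper Bound

### B.1 Helper Lemmas

For $\lambda\ge0$, define

$$
\Lambda(\lambda)=\max\Big\{2\lambda,\ \sup_{0<p\le q<1}\big[4\lambda(q-p)-\mathrm{kl}(q\|p)\big]\Big\}.
$$

**Lemma 2 (Rate function).** On $(-\infty,4)$, the function $J$ is finite, nondecreasing and convex. It vanishes for $\kappa\le2$, and $J(\kappa)\ge\kappa-2$. For every $\kappa<4$, some $\lambda\ge0$ satisfies $\lambda\kappa-\Lambda(\lambda)\ge J(\kappa)$.

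*Proof.* Finiteness and monotonicity are immediate, and $s=0$ is feasible when $\kappa\le2$. In the variables $(s,sp,sq)$, the constraints are convex and the objective is the perspective of the jointly convex function $\mathrm{kl}$. Hence $J$ is convex.

Pinsker's inequality gives $\mathrm{kl}(q\|p)\ge2(q-p)^2\ge4(q-p)-2$. Multiplying by $s$ yields $J(\kappa)\ge\kappa-2$.

Let $\lambda\ge0$ be a subgradient of $J$ at $\kappa$. Then $\lambda\kappa'-J(\kappa')\le\lambda\kappa-J(\kappa)$ for all $\kappa'<4$. Apply this at $\kappa'=2$, where $J=0$, and at $\kappa'=4(q-p)$, where $J\le\mathrm{kl}(q\|p)$. ∎

**Lemma 3 (Consistent laws).** Each $\mathcal P(c)$ is a polytope. The pair $c^*=(f^*,w^*)$ is a candidate, and $\mu^*\in\mathcal P(c^*)$.

*Proof.* Use the variables $\mu$, $\tilde A(x,a)=\mu(x,a)A(x,a)$ and $\tilde B(z)=\mu(z)B(z)$. The range restrictions become $|\tilde A|\le\zeta\mu(x,a)$ and $|\tilde B|\le\zeta\mu(z)$. The flow and Bellman conditions are linear. Given the flow condition, balance reads

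$$
w(y,\pi_f(y))\,\tilde A(y,\pi_f(y))=\sum_{z\text{ ending at }y}w(x,a)\tilde B(z),
$$

which is also linear. So $\mathcal P(c)$ is a projection of a polytope.

Since $\Delta>2\zeta$, we have $\pi_{f^*}=\pi^*$ and $\mathrm{gap}(f^*)\ge\Delta-2\zeta$. Also, $w^*\mu^*$ is the tuple law under $\pi^*$. Definition 1 then holds with $A=f^*-Q^*$ and $B(z)=V_{f^*}(y)-V^*(y)$. ∎

**Notation for Lemmas 4–7.** Fix candidates $c,c'$ and laws $\mu\in\mathcal P(c)$, $\mu'\in\mathcal P(c')$. Primes mark the objects that belong to $c'$. Let

$$
G=\{x:\pi_f(x)\ne\pi_{f'}(x)\},\qquad \eta=\sum_h\|\mu_h-\mu_h'\|_1,\qquad m=\frac{\nu+\nu'}2 .
$$

We write $\nu(x)$ for the mass of tuples starting at $x$, and $\nu(G)=\sum_{x\in G}\nu(x)\in[0,H]$. The same convention applies to $\nu'$ and $m$. Put $\ell=m(G)+C\eta$.

Sums over $y$ range over states in layers $1,\dots,H-1$ with $m(y)>0$. Let $P_y$ and $P_y'$ be $\nu$ and $\nu'$ conditioned on the tuple ending at $y$. Set $\tau(y)=\mathrm{TV}(P_y,P'_y)$ if both are defined, and $\tau(y)=1$ otherwise. Define

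$$
\Gamma=\sum_y m(y)\tau(y),\qquad \theta(z)=\frac{\nu(z)-\nu'(z)}{\nu(z)+\nu'(z)}.
$$

Let $\mathbb E_y$ be expectation under $m$, conditioned on the tuple ending at $y$. For convex $\varphi$, define the Jensen gap

$$
\mathrm{Jen}_\varphi(y)=\mathbb E_y\varphi(\theta)-\varphi(\mathbb E_y\theta)\ge0.
$$

We use one elementary inequality twice. For probability vectors $P,P'$ and numbers $\alpha,\alpha'\ge0$,

$$
\max\{\alpha,\alpha'\}\,\mathrm{TV}(P,P')\le\|\alpha P-\alpha'P'\|_1. \tag{6}
$$

Indeed, if $\alpha\ge\alpha'$, the left side equals $\sum(\alpha P-\alpha P')_+\le\sum(\alpha P-\alpha'P')_+$.

**Lemma 4 (Cost of disagreement).** $(\Delta-4\zeta)\ell\le2\zeta\Gamma+3CH\eta$.

*Proof.* Define $v(x)=V_f(x)-A(x,\pi_f(x))$, with $v(\bot)=0$. Define $U(z)=A(y,\pi_f(y))-B(z)$, with $U=0$ on the last layer. Define $v'$ and $U'$ likewise.

On the support of $\nu$ we have $a=\pi_f(x)$. Since $\mathrm{gap}(f')\ge\Delta-2\zeta$ and $|A'|\le\zeta$, on that support

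$$
\begin{aligned}
\xi(z)&=v(x)-r-v(y)-U(z),\\
\xi'(z)&\le v'(x)-r-v'(y)-U'(z)-(\Delta-4\zeta)\mathbf 1_G(x).
\end{aligned}
$$

The Bellman and balance conditions give $\langle\nu,\xi\rangle=\langle\nu,U\rangle=0$. They also give $\langle w\mu',\xi'\rangle=0$. Since $|\xi'|\le H+2\zeta\le2H$, this implies $|\langle\nu,\xi'\rangle|\le2CH\eta$.

Subtract the first display from the second, integrate against $\nu$, and telescope using the flow condition. We obtain

$$
(\Delta-4\zeta)\nu(G)\le v'(x_0)-v(x_0)-\langle\nu,U'\rangle+2CH\eta. \tag{7}
$$

For fixed $y$, the function $U'$ takes values in an interval of length $2\zeta$, and $|U'|\le2\zeta$. By balance, it has mean zero under $P'_y$ whenever that law is defined. Thus $-\langle\nu,U'\rangle\le2\zeta\sum_y\nu(y)\tau(y)$.

Average (7) with the version in which the candidates are exchanged. The initial values cancel, leaving $(\Delta-4\zeta)m(G)\le2\zeta\Gamma+2CH\eta$. Finally, $(\Delta-4\zeta)C\eta\le CH\eta$. ∎

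**Lemma 5 (Information budget).** Let $\varphi:[-1,1]\to[0,\infty)$ be even and convex, with $\varphi(0)=0$. Then

$$
\sum_ym(y)\,\mathrm{Jen}_\varphi(y)\le\varphi(1)\ell,\qquad \sum_ym(y)\,\mathbb E_y|\theta|\le(H-1)\ell.
$$

*Proof.* Put $\Phi(\alpha,\alpha')=\frac{\alpha+\alpha'}2\varphi\big(\frac{\alpha-\alpha'}{\alpha+\alpha'}\big)$, with $\Phi(0,0)=0$. This function is convex and positively homogeneous, and hence subadditive. It is at most $\varphi(1)(\alpha+\alpha')/2$. Let

$$
I_h=\sum_{x\in\mathcal X_h}\Phi(\nu(x),\nu'(x)),\qquad I_h^+=\sum_{z\text{ in layer }h}\Phi(\nu(z),\nu'(z)).
$$

Then $I_0=0$, and $I_h^+-I_{h+1}=\sum_{y\in\mathcal X_{h+1}}m(y)\mathrm{Jen}_\varphi(y)\ge0$. We claim that

$$
I_h^+\le I_h+\varphi(1)\big[m(G\cap\mathcal X_h)+C\|\mu_h-\mu_h'\|_1\big]. \tag{8}
$$

Consider the contribution to $I^+_h$ of the tuples starting at $x$. If $x\in G$, it is at most $\varphi(1)m(x)$. If $\nu(x)\nu'(x)=0$, it equals $\Phi(\nu(x),\nu'(x))$.

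Otherwise both flows use the same action $a$. Let $P$ and $P'$ be the laws of $(r,y)$ given $(x,a)$ under $\mu$ and $\mu'$. Split each into $\min\{P,P'\}$ and a remainder. By subadditivity, the contribution is at most

$$
\Phi(\nu(x),\nu'(x))+\varphi(1)\,m(x)\,\mathrm{TV}(P,P').
$$

Since $m(x)\le C\max\{\mu(x,a),\mu'(x,a)\}$, inequality (6) gives

$$
m(x)\,\mathrm{TV}(P,P')\le C\|\mu(x,a,\cdot)-\mu'(x,a,\cdot)\|_1.
$$

Summing over $x$ proves (8).

Telescoping (8) proves the first assertion. It also shows that $I_h^+\le\varphi(1)\ell$ for every $h$. Taking $\varphi=|\cdot|$ and summing over $h\le H-2$ proves the second. ∎

The next lemma is the source of the exact exponent.

**Lemma 6 (One merge).** Fix $y$, $\lambda\ge0$ and $\epsilon>0$. Let $\varphi=\varphi_1+4\lambda\varphi_2+4\lambda\varphi_3$, where

$$
\varphi_1(\theta)=(|\theta|+\epsilon)\log(1+|\theta|/\epsilon),\qquad\varphi_2(\theta)=|\theta|,\qquad\varphi_3(\theta)=1-\sqrt{1-\theta^2}.
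$$

Then

$$
\tau(y)\le2\,\mathbb E_y|\theta|,\qquad 2\lambda\tau(y)\le\Lambda(\lambda)\big(\mathbb E_y|\theta|+\epsilon\big)+\mathrm{Jen}_\varphi(y).
$$

*Proof.* Each $\varphi_j$ is even and convex, and vanishes at zero. Drop $y$ from the notation. By symmetry, assume $\bar\theta:=\mathbb E\theta\ge0$. Put $M=\mathbb E|\theta|$ and $D=\mathbb E|\theta-\bar\theta|$. Inequality (6) gives

$$
(1+\bar\theta)\tau\le2M. \tag{9}
$$

This also holds in the degenerate case $\bar\theta=1$, where $\tau=M=1$. The first assertion follows.

*Step 1.* We show that

$$
\tau\le\max\{M,D\}+2\,\mathrm{Jen}_{\varphi_3}. \tag{10}
$$

This is clear if $\tau\le\bar\theta$, because $\bar\theta\le M$. So suppose $\bar\theta<\tau$, which implies $\bar\theta<1$.

The laws $P_y$ and $P'_y$ have densities $(1+\theta)/(1+\bar\theta)$ and $(1-\theta)/(1-\bar\theta)$ with respect to the conditional law of $m$. Hence $D=(1-\bar\theta^2)\tau$. The standard inequality $\sum\sqrt{P_yP'_y}\le\sqrt{1-\tau^2}$ gives

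$$
2\,\mathrm{Jen}_{\varphi_3}=2\sqrt{1-\bar\theta^2}\,\Big(1-\sum\sqrt{P_yP'_y}\Big)\ge(1-\bar\theta^2)\tau^2\ge(1-\bar\theta^2)\bar\theta\tau.
$$

If $\bar\theta\le1/2$, then $\tau-D=\bar\theta^2\tau\le(1-\bar\theta^2)\bar\theta\tau$. If $\bar\theta>1/2$, then (9) gives $\tau-M\le(1-\bar\theta)\tau/2\le(1-\bar\theta^2)\bar\theta\tau$. This proves (10).

*Step 2.* Let $Y=|\theta|+\epsilon$. Then

$$
D=2\,\mathbb E(\theta-\bar\theta)_+\le2\,\mathbb E(|\theta|-M)_++2(M-\bar\theta)=\mathbb E|Y-\mathbb EY|+2\,\mathrm{Jen}_{\varphi_2}. \tag{11}
$$

Suppose that $Y$ is not constant. Let $p$ be the probability of $\{Y>\mathbb EY\}$, and let $q$ be its probability after reweighting by $Y/\mathbb EY$. Then $0<p<q<1$ and $\mathbb E|Y-\mathbb EY|=2(q-p)\mathbb EY$. The data-processing inequality yields

$$
\mathbb EY\cdot\mathrm{kl}(q\|p)\le\mathbb E\Big[Y\log\frac{Y}{\mathbb EY}\Big]=\mathbb E\varphi_1(\theta)-\varphi_1(M)\le\mathrm{Jen}_{\varphi_1}.
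$$

The last step uses $M\ge\bar\theta$. By the definition of $\Lambda$,

$$
2\lambda\,\mathbb E|Y-\mathbb EY|\le\Lambda(\lambda)(M+\epsilon)+\mathrm{Jen}_{\varphi_1}. \tag{12}
$$

This also holds when $Y$ is constant. Combining (10)–(12) with $2\lambda M\le\Lambda(\lambda)M$ proves the second assertion. ∎

**Lemma 7 (Pairwise bound).** With $\beta$ as in Theorem 2, $\nu(G)\le\beta+6CH\eta/\gamma$.

*Proof.* Since $\nu(G)\le2m(G)\le2\ell$, we may assume that $m(G)>0$ and $\ell>3CH\eta/\gamma$. Lemma 4 then gives

$$
(\Delta-4\zeta-\gamma)\ell<2\zeta\Gamma. \tag{13}
$$

Lemma 5 and the first part of Lemma 6 give $\Gamma\le2(H-1)\ell$. So (13) forces $\gamma>\Delta-4H\zeta$, which settles the case $\beta=0$.

In the remaining case, $\kappa_\gamma:=(\Delta-\gamma-12\zeta)/(H\zeta)<4$. Choose $\lambda$ from Lemma 2 at $\kappa_\gamma$, and take $\epsilon=\ell/H$. Multiply the second part of Lemma 6 by $m(y)$, sum over $y$, and apply Lemma 5. Since $\sum_ym(y)=H-1$,

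$$
2\lambda\Gamma\le\ell\,\big[H\Lambda(\lambda)+\varphi(1)\big].
$$

Moreover,

$$
\varphi(1)=(1+\epsilon)\log(1+1/\epsilon)+8\lambda\le1+\log(1+H/\ell)+8\lambda.
$$

Insert these bounds in (13) and use $m(G)\le\min\{\ell,H\}$:

$$
HJ(\kappa_\gamma)\le H\big(\lambda\kappa_\gamma-\Lambda(\lambda)\big)\le1+\log\frac{2H}{m(G)}.
$$

Hence $\nu(G)\le2m(G)\le4eH\,e^{-HJ(\kappa_\gamma)}\le\beta$. ∎

### B.2 Proof of Theorem 2

The expression in (3) is affine in $g$ and in $(\mu,\mu')$ separately, and both range over polytopes. By the minimax theorem, its minimax value equals $\max_{\mu,\mu'}[\nu(G)-6CH\eta/\gamma]$. By Lemma 7, this is at most $\beta$.

The tests do not depend on the data, and there are at most $(|\mathcal F||\mathcal W|)^2$ of them. Apply Hoeffding's inequality to the $nH$ independent tuples and take a union bound. With probability at least $1-\delta$, every test satisfies

$$
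|\langle\hat\mu-\mu^*,g_{c,c'}\rangle|\le\varepsilon_{\rm stat}:=2\sqrt{\frac{H\log(2|\mathcal F||\mathcal W|/\delta)}{n}}.
$$

Since $\mu^*\in\mathcal P(c^*)$, we get $\mathrm{score}(\hat c)\le\mathrm{score}(c^*)\le\varepsilon_{\rm stat}$. So some $\mu'\in\mathcal P(\hat c)$ satisfies $\langle\mu^*-\mu',g_{c^*,\hat c}\rangle\le2\varepsilon_{\rm stat}$. Substituting $(\mu^*,\mu')$ in (3) gives

$$
\sum_h\Pr_{\pi^*}\big[\hat\pi(x_h)\ne\pi^*(x_h)\big]\le\beta+\frac{12CH}{\gamma}\varepsilon_{\rm stat}.
$$

We finish as Chen and Jiang do. Couple the trajectories of $\hat\pi$ and $\pi^*$ until their first disagreement. The returns are equal if there is none, and differ by at most $H$ otherwise. Multiplying the last display by $H$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $\rho=\min\{1,2(H-3)\zeta/\Delta\}$. Instances are indexed by $(i^\star,a^\star)\in\{1,\dots,K\}^2$. Rewards are deterministic, and unspecified rewards are zero. Actions affect transitions only at the fork.

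**Main states.** From $x_0$, go to the fork with probability $\rho$. Otherwise follow a waiting chain to the end. There are $K$ corridors and one trap chain, each occupying layers $2,\dots,H-1$. At the fork, action $i^\star$ enters corridor $i^\star$, and every other action enters the trap.

Every action at the fork earns $1$. Action $1$ earns $1$ at $x_0$, on the waiting chain, and in corridor $i^\star$. Action $1$ in the other corridors, and action $a^\star$ in the trap, earn $1-\Delta/(H-3)$ in layers $2,\dots,H-2$ and $1$ in the last layer.

On these states, let $f^{j,a}$ be the optimal $Q$-function of instance $(j,a)$. For $1\le h\le H-1$, define

$$
g_h=\rho\Delta\min\Big\{1,\frac{H-1-h}{H-3}\Big\}.
$$

Then $g_{H-1}=0$ and $0\le g_h-g_{h+1}\le2\zeta$. In an instance with safe action $i$,

$$
\mathbb E_{d^*_h}[f^{j,a}]=H-h-\mathbf 1\{i\ne j\}\,g_h\qquad(h\ge1). \tag{14}
$$

For $h\ge2$, $\mathbb E_{d^*_h}[V_{f^{j,a}}]$ has the same value.

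**Probe states.** For each $i$ and each $1\le h\le H-1$, add an unreachable state $e_{i,h}$ at which action $1$ earns $1$. For $h\le H-2$, this state leads to a new state $e'_{i,h+1}$. There, action $1$ earns

$$
1-\mathbf 1\{i\ne i^\star\}\,\frac{g_h+g_{h+1}}2,
$$

after which the trajectory joins the waiting chain or terminates.

On the new states, let $f^{j,a}$ equal the optimal $Q$-function of instance $(j,a)$, except that

$$
\begin{aligned}
f^{j,a}(e_{i,h},1)&=H-h-\mathbf 1\{i\ne j\}\,g_h,\\
f^{j,a}(e'_{i,h+1},1)&=H-h-1-\mathbf 1\{i\ne j\}\,g_{h+1}.
\end{aligned} \tag{15}
$$

Each entry changes by at most $(g_h-g_{h+1})/2\le\zeta$ and stays in the required range. Action $1$ remains greedy. Let $\mathcal F$ be the layerwise product generated by these functions, so that Assumption 2 holds. The gap of $Q^*$ is $\Delta$ at the fork and at least $1/2$ elsewhere, so Assumption 1 holds too.

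**Data and weights.** In layer $0$, log $(x_0,1)$ and use weight $1$. In each layer $h\ge1$, log $(e_{i,h},1)$ with $i$ uniform. Let $w^i_h=K\,\mathbf 1\{x=e_{i,h}\}$, and let $\mathcal W$ be the layerwise product of these weights. They are nonnegative, have mean one, and are bounded by $K$.

In layer $0$, the weighted data equal $d_0^*$. In later layers, compare (14) with (15). For every member of $\mathcal F$, the measures $w^{i^\star}_hd^D_h$ and $d_h^*$ give the same expectation to $f_h$, to the reward, and to $V_{f_{h+1}}$ at the next state. Hence $\varepsilon_{\mathcal W}=0$.

**Loss.** The data have the same law in all $K^2$ instances. The optimal value at the start of the trap is $H-2-\Delta\ge H-3$. Averaging the trap terms over $(i^\star,a^\star)$, as in Lemma 1, gives expected suboptimality at least $\rho(1-1/K)^2(H-3)$. ∎
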